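# Self-adaptive algorithms for the multiple-sets split equality problem with complexity governed by the singular values

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiple-sets split equality problem asks for a common point $w$ of $t$ closed convex sets with $Gw=0$, where $G=[A,-B]$. For consistent problems in Hilbert spaces, Tian, Shi and Chen proved weak convergence with step sizes that do not use $\|G\|$. We give two algorithms that use no spectral information and adapt to all the singular values (approximation numbers) $\sigma_j$ of $G$, with no regularity assumption on the sets. Let $R$ be the initial distance to the solution set. The first algorithm converges strongly to the nearest solution. For prescribed $m$ and $\varepsilon$, it attains a weighted set residual at most $\sqrt2R/m$ and $\|Gw\|\le\varepsilon$, using $m$ rounds of projections and at most $m+\inf_n(2n+\sigma_{n+1}R/\varepsilon)$ products with each of $G$ and $G^*$. For $t=1$, the second algorithm returns a point of the set itself with $\|Gw\|\le\varepsilon$. If $\sigma_j=O(j^{-s})$, it needs $O(\varepsilon^{-1/(1+s)})$ projections and products instead of the usual $O(\varepsilon^{-1})$. This order is optimal for deterministic methods. Both algorithms store earlier information and solve finite-dimensional subproblems, whose cost is not counted.

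**Keywords:** multiple-sets split equality problem; self-adaptive step size; strong convergence; singular values; oracle complexity

## 1 Introduction

Many inverse problems combine convex constraints with a linear model whose singular values decay. A standard formulation is the *split feasibility problem* of Censor and Elfving [1]: find $x\in C$ with $Ax\in Q$. Byrne's CQ-algorithm [2] solves it with a step size determined by $\|A\|$. López *et al.* [3] computed the step size from the current iterate instead.

Moudafi [4] introduced the *split equality problem* (SEP),

$$\text{find } x\in C,\ y\in Q \text{ such that } Ax=By. \tag{1.1}$$

Here $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded linear operators between real Hilbert spaces, and $C,Q$ are closed and convex. In the *multiple-sets split equality problem* (MSSEP), $x$ and $y$ must lie in closed convex sets $C_1,\dots,C_t$ and $Q_1,\dots,Q_t$. With $H=H_1\times H_2$, $S_i=C_i\times Q_i$ and $G(x,y)=Ax-By$, it reads

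$$\text{find } w\in\Omega:=\ker G\cap\bigcap_{i=1}^tS_i. \tag{1.2}$$

Throughout, $\Omega\ne\emptyset$. We fix weights $\alpha_i>0$ with sum one and define the set residual

$$D(w)=\Big(\sum_{i=1}^t\alpha_i\|w-P_{S_i}w\|^2\Big)^{1/2}.$$

Tian, Shi and Chen [5, Theorem 3.1] studied the iteration

$$w^{k+1}=w^k+\frac{\rho_1^kD(w^k)^2}{\|\sum_i\alpha_i(P_{S_i}w^k-w^k)\|^2}\sum_i\alpha_i(P_{S_i}w^k-w^k)-\frac{\rho_2^k\|Gw^k\|^2}{\|G^*Gw^k\|^2}G^*Gw^k. \tag{1.3}$$

They proved weak convergence to a solution when $\rho_1^k,\rho_2^k$ stay in a compact subset of $(0,1)$; see also Tang *et al.* [6]. Strongly convergent methods for split equality problems are given in [7, 8]. Linear rates for CQ-type methods are known under regularity assumptions [9].

Without such assumptions, the benchmark comes from accelerated gradient and level methods [10–12]. For the SEP they reach $\|Gw\|\le\varepsilon$ in $O(\|G\|R/\varepsilon)$ iterations, where $R$ is the initial distance to $\Omega$, and $\|G\|$ need not be known. This order is optimal when only the norm of $G$ is restricted [13]. The iterates of the accelerated projected gradient method can fail to converge strongly [14].

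These results remove the norm from the step size, but the norm still determines the bound on the work. For unconstrained linear equations more is true: conjugate gradients benefit from isolated or decaying singular values [15]. Randomized low-rank preconditioning exploits such decay in the linear subproblems of splitting methods [16]. We obtain bounds of conjugate gradient type for arbitrary closed convex sets given by their projections. To our knowledge, they are the first such bounds for (1.1) and (1.2).

- Theorem 3.2 treats the MSSEP with the two kinds of cuts that underlie (1.3). It gives strong convergence and explicit residual bounds. In its operation count, $\|G\|$ can be replaced by $\sigma_{n+1}$ at a price of $2n$ steps, for every $n$ at once.
- Theorem 3.5 treats the SEP. Its output lies exactly in $C\times Q$, and the number of projections also adapts to the spectrum. If $\sigma_j\le Lj^{-s}$, the total count is $O(1+(LR/\varepsilon)^{1/(1+s)})$.

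Several ingredients are borrowed. The first algorithm combines Haugazeau's outer approximations (see [17]), the averaging of accelerated level methods [11, 12], and the orthogonal residuals of Craig's method [18] with residual smoothing [19]. The second applies the classical center-of-gravity method to a dual problem and recovers a primal point by an accuracy certificate [20]. Bubeck and Lee [21] earlier combined centers of localization sets with accelerated methods. Log-determinant estimates like ours are familiar from online learning [22].

Section 2 collects the auxiliary facts. Section 3 presents the algorithms and their analysis. Section 4 gives lower bounds, and Section 5 concludes.

## 2 Preliminaries

We write $P_K$ for the metric projection onto a nonempty closed convex set $K$, and $\ln_+=\max\{\ln,0\}$. For a finite family $h=(h_j)$ of vectors, $\Gamma(h)$ is its Gram matrix. A *round* is the projection of one point onto all the $S_i$. A *product* is one application of $G$ or $G^*$.

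**Definition 2.1** The approximation numbers of $G$ are

$$\sigma_j=\inf\{\|G-G_0\|:\operatorname{rank}G_0<j\},\qquad j\ge1.$$

For $\theta>0$ and $\Lambda\ge0$, put $N(\theta)=\sum_j\ln_+(\sigma_j/\theta)\in[0,\infty]$ and

$$\Phi(\Lambda)=\inf_{n\ge0}\{2n+\sigma_{n+1}\Lambda\},\qquad \Psi(\Lambda)=\inf_{\theta>0}\{N(\theta)+\theta\Lambda\}.$$

We have $\sigma_1=\|G\|$, so both functions are at most $\|G\|\Lambda$. If $G$ is compact, the $\sigma_j$ are its singular values, and both functions are $o(\Lambda)$ as $\Lambda\to\infty$. If $G$ has rank $n$, then $\Phi\le2n$ and $\Psi(\Lambda)\le1+n\ln_+(\|G\|\Lambda)$.

If $\sigma_j\le Lj^{-s}$ with $s>0$, then

$$\Phi(\Lambda)\le3(L\Lambda)^{1/(1+s)},\qquad \Psi(\Lambda)\le(1+s)(L\Lambda)^{1/(1+s)}. \tag{2.1}$$

For the first bound take $n=\lfloor(L\Lambda)^{1/(1+s)}\rfloor$. For the second take $\theta\Lambda=(L\Lambda)^{1/(1+s)}$ and use $N(\theta)\le\int_0^\infty\ln_+(Lx^{-s}/\theta)\,dx=s(L/\theta)^{1/s}$.

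**Lemma 2.2** [17] *For $u\in H$ and $z\in K$, we have $\langle u-P_Ku,z-P_Ku\rangle\le0$ and*

$$\|z-P_Ku\|^2\le\|z-u\|^2-\|P_Ku-u\|^2.$$

The next two lemmas connect the iterates with the spectrum.

**Lemma 2.3** *Let $z^1,z^2,\dots$ be a finite or infinite sequence in $H$ such that the $Gz^j$ are mutually orthogonal and $\sum_j\|z^j-z^{j+1}\|^2\le R^2$. Let $J$ be a finite set of indices $j$ for which $Gz^j\ne0$ and $z^{j+1}$ is defined. Then*

$$|J|\le\Phi\Big(R\big(\textstyle\sum_{j\in J}\|Gz^j\|^{-2}\big)^{1/2}\Big).$$

*Proof* Let $X:\mathbb R^J\to H$ and $Y:\mathbb R^J\to H_3$ have columns $z^j-z^{j+1}$ and $Gz^j/\|Gz^j\|^2$, respectively. The matrix $M=Y^*GX$ has entries $\delta_{i,j}-\delta_{i,j+1}$. Hence $\operatorname{tr}M=|J|$ and $\|M\|\le2$.

Let $\operatorname{rank}G_0\le n$, and let $P$ be the orthogonal projection onto $\ker(G_0X)$. Since $I-P$ has rank at most $n$,

$$|J|-2n\le\operatorname{tr}(MP)=\operatorname{tr}\big(Y^*(G-G_0)XP\big)\le\|Y\|_{\rm HS}\|G-G_0\|\|X\|_{\rm HS}.$$

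The Hilbert–Schmidt norms satisfy $\|X\|_{\rm HS}\le R$ and $\|Y\|_{\rm HS}^2=\sum_J\|Gz^j\|^{-2}$. Take the infimum over $G_0$ and $n$. $\square$

**Lemma 2.4** *For every finite family $q=(q_j)$ in $H$ and every $\theta>0$,*

$$\ln\det\big(I+\Gamma(Gq)\big)\le2N(\theta)+\theta^2\sum_j\|q_j\|^2.$$

*Proof* Let $X$ have columns $q_j$, let $V$ be its range, and put $T=P_VG^*G|_V$. The decreasingly ordered eigenvalues $\beta_i$ of $T$ satisfy $\beta_i\le\sigma_i^2$. Let $Z$ have the same eigenvectors, with eigenvalues $\max\{1,\beta_i/\theta^2\}$. Then $T\preceq\theta^2Z$, $Z\succeq I$ and $\ln\det Z\le2N(\theta)$. Consequently,

$$\det(I+X^*TX)\le\det(I+\theta^2X^*ZX)=\det Z\,\det(Z^{-1}+\theta^2XX^*)\le\det Z\;e^{\theta^2\operatorname{tr}XX^*}.\qquad\square$$

Let $K\subseteq H_3$ be defined by finitely many linear inequalities whose normals lie in a finite-dimensional subspace $U$. Denote by $\gamma(K)$ the standard Gaussian measure of $K\cap U$ in $U$. If $\gamma(K)>0$, denote by $c(K)$ the mean of this measure conditioned on $K\cap U$. Gaussian measure is a product measure, so neither quantity changes when $U$ is enlarged. In particular, $c(K)$ lies in the span of the normals, and $c(H_3)=0$.

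The following lemma is a case of Grünbaum's inequality for log-concave densities.

**Lemma 2.5** [23] *If $\gamma(K)>0$, $g\ne0$ and $K'=\{\xi\in K:\langle g,\xi-c(K)\rangle\ge0\}$, then*

$$e^{-1}\gamma(K)\le\gamma(K')\le(1-e^{-1})\gamma(K).$$

**Lemma 2.6** *Let $h=(h_j)$ be a finite family in $H_3$, and let $Z=\{\xi:|\langle h_j,\xi\rangle|\le1\text{ for all }j\}$. For every $\xi^*\in H_3$,*

$$\gamma(\xi^*+Z)\ge e^{-\|\xi^*\|^2/2}\det\big(I+2\Gamma(h)\big)^{-3/2}.$$

*Proof* Work in the span of $\xi^*$ and the $h_j$. By the symmetry of $Z$,

$$\gamma(\xi^*+Z)=e^{-\|\xi^*\|^2/2}\int_Z\cosh\langle\xi^*,\xi\rangle\,d\gamma(\xi)\ge e^{-\|\xi^*\|^2/2}\gamma(Z).$$

Put $T=\sum_jh_j\otimes h_j$ and $d=\det(I+2T)=\det(I+2\Gamma(h))$. The centered Gaussian measure $\gamma'$ with covariance $(I+2T)^{-1}$ satisfies $\gamma'\le d^{1/2}\gamma$. Under $\gamma'$, the variable $\langle h_j,\xi\rangle$ has variance $v_j=\langle(I+2T)^{-1}h_j,h_j\rangle\le1/2$, and

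$$2\sum_jv_j=\operatorname{tr}\big(2T(I+2T)^{-1}\big)\le\ln d.$$

Šidák's inequality [24] states that a centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. With Chebyshev's inequality, it gives

$$\gamma'(Z)\ge\prod_j(1-v_j)\ge e^{-2\sum_jv_j}\ge d^{-1}.$$

Thus $\gamma(Z)\ge d^{-3/2}$. $\square$

## 3 Main results

For $u\in H$, define the affine function $\ell_u(w)=\sum_i\alpha_i\langle u-P_{S_i}u,w-P_{S_i}u\rangle$ and the sets

$$E(u)=\{w:\ell_u(w)\le0\},\qquad F(u)=\{w:\langle G^*Gu,w\rangle=0\}.$$

Lemma 2.2 and the Cauchy–Schwarz inequality give

$$\ell_u(w)\le\sum_i\alpha_i\langle u-P_{S_i}u,w-P_{S_i}w\rangle\le D(u)D(w). \tag{3.1}$$

Hence both sets contain $\Omega$. The two corrections in (1.3) are relaxed projection steps from $w^k$ onto $E(w^k)$ and $F(w^k)$. Our first algorithm retains these cuts and generates the two kinds at different points.

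**Algorithm 3.1** Choose $w^0\in H$, a nondecreasing sequence $a_k>0$, and tolerances $\eta_k>0$. Put $W_k=a_1+\dots+a_k$, $W_0=0$, $v^0=z^0=w^0$, $K=H$ and $j=0$. For $k=1,2,\dots$, do the following.

1. Set $u^k=(W_{k-1}w^{k-1}+a_kv^{k-1})/W_k$, and replace $K$ by $K\cap E(u^k)$.
2. Starting from $I_k=\emptyset$, repeat this *inner step*: increase $j$ by one, set $z^j=P_Kw^0$, add $j$ to $I_k$, and replace $K$ by $K\cap F(z^j)$. Stop when $Gz^j=0$ or $\sum_{i\in I_k}\|Gz^i\|^{-2}\ge\eta_k^{-2}$.
3. If $Gz^j=0$, set $v^k=z^j$. Otherwise let $v^k$ be the convex combination of the $z^i$, $i\in I_k$, with weights proportional to $\|Gz^i\|^{-2}$. Set $w^k=(W_{k-1}w^{k-1}+a_kv^k)/W_k$.

Each outer iteration uses one round. Each inner step uses one product with $G$ and one with $G^*$. Computing $P_Kw^0$ is a finite-dimensional quadratic program in the stored normals.

**Theorem 3.2** *Let $w^*=P_\Omega w^0$ and $R=\|w^0-w^*\|$. Every inner loop of Algorithm 3.1 terminates. For every $k\ge1$, we have $\|w^k-w^*\|\le R$ and*

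$$D(w^k)\le\frac{\sqrt2\,a_kR}{W_k},\qquad \|Gw^k\|\le\frac1{W_k}\Big(\sum_{i=1}^ka_i^2\eta_i^2\Big)^{1/2}. \tag{3.2}$$

*The total number of inner steps needed to compute $w^k$ is at most*

$$k+\Phi\Big(R\big(\textstyle\sum_{i=1}^k\eta_i^{-2}\big)^{1/2}\Big). \tag{3.3}$$

*If $a_k/W_k\to0$ and $\{\eta_k\}$ is bounded, then $w^k$ converges strongly to $w^*$.*

*Proof* The sets $K$ decrease and contain $\Omega$. Put $r_j=\|z^j-w^0\|^2$. Lemma 2.2 yields

$$\|z^j-z^i\|^2\le r_j-r_i\quad(0\le i\le j),\qquad \|z^j-w^*\|^2\le R^2-r_j. \tag{3.4}$$

In particular, $\sum_j\|z^j-z^{j+1}\|^2\le R^2$. For $1\le i<j$ we have $z^j\in F(z^i)$, so $Gz^i\perp Gz^j$.

First, we count the inner steps. Let $J$ be any finite set of inner steps of the first $k$ iterations at which the stopping test fails. Then

$$\sum_{j\in J}\|Gz^j\|^{-2}\le\sum_{i=1}^k\eta_i^{-2}.$$

Lemma 2.3 bounds $|J|$ by the second term in (3.3), which is finite. Thus every loop terminates. Each loop has exactly one successful test, and (3.3) follows.

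Next, we estimate the residuals. By orthogonality, either $Gv^k=0$ or

$$\|Gv^k\|^2=\Big(\sum_{j\in I_k}\|Gz^j\|^{-2}\Big)^{-1}\le\eta_k^2.$$

The vectors $Gv^1,Gv^2,\dots$ are mutually orthogonal, and $W_kw^k=\sum_{i=1}^ka_iv^i$. This proves the second inequality in (3.2).

For the first, write $u=u^k$ and $\beta=W_{k-1}/W_k$. Since $v^k\in E(u)$, (3.1) gives $\ell_u(w^k)\le\beta D(u)D(w^{k-1})$. Therefore

$$\begin{aligned}
D(w^k)^2&\le\sum_i\alpha_i\|w^k-P_{S_i}u\|^2\\
&=\|w^k-u\|^2+2\ell_u(w^k)-D(u)^2\\
&\le\|w^k-u\|^2+\beta^2D(w^{k-1})^2.
\end{aligned}$$

As $W_k(w^k-u)=a_k(v^k-v^{k-1})$, induction gives

$$W_k^2D(w^k)^2\le a_k^2\sum_{i=1}^k\|v^i-v^{i-1}\|^2.$$

Let $j_i=\max I_i$ and $j_0=j_{-1}=0$. By (3.4) and convexity, $\|v^i-v^{i-1}\|^2\le r_{j_i}-r_{j_{i-2}}$. The last sum is thus at most $2R^2$, which completes (3.2).

Finally, $w^k$ is a convex combination of the $z^j$. By (3.4), both $\|w^k-w^0\|$ and $\|w^k-w^*\|$ are at most $R$. Under the last assumptions of the theorem, both bounds in (3.2) tend to zero, because $\sum_{i\le k}a_i^2\le a_kW_k$.

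By weak lower semicontinuity, every weak cluster point of $\{w^k\}$ then lies in $\Omega$ and within distance $R$ of $w^0$. It must be $w^*$, so $w^k\rightharpoonup w^*$. Hence

$$\|w^k-w^*\|^2\le2R^2-2\langle w^k-w^0,w^*-w^0\rangle\to0.\qquad\square$$

**Corollary 3.3** *Let $\varepsilon>0$. Each of the following choices gives $w^k\to w^*$ strongly.*

(i) *Fix an integer $m\ge1$, and take $a_k=1$ and $\eta_k=\varepsilon\sqrt m$. Then $D(w^m)\le\sqrt2R/m$ and $\|Gw^m\|\le\varepsilon$. Computing $w^m$ takes $m$ rounds and at most $m+\Phi(R/\varepsilon)$ inner steps.*

(ii) *Fix $p\ge1$, and take $W_k=k^{p+1}$ and $\eta_k=\varepsilon k^{1/2-p}/(p+1)$. Then, for all $k\ge1$,*

$$D(w^k)\le\frac{\sqrt2(p+1)R}{k},\qquad\|Gw^k\|\le\frac{\varepsilon}{k^p}.$$

*Computing $w^k$ takes at most $k+\Phi((p+1)Rk^p/\varepsilon)$ inner steps. This is $O(k)$ if $\sigma_j=O(j^{-s})$ with $s>0$ and $p\le1+s$.*

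*Proof* Substitute in (3.2) and (3.3). In (ii), the $a_k$ increase and satisfy $a_k\le(p+1)k^p$. The last assertion follows from (2.1). $\square$

With several sets, the order $1/k$ for $D(w^k)$ cannot be improved in general (Proposition 4.1). For the SEP we can make this residual zero and reduce the number of projections as well. Let $t=1$ and $S=C\times Q$.

**Algorithm 3.4** The inputs are $v\in H$ and $\varepsilon>0$. Compute $p_0=P_Sv$ and $g_0=Gp_0$. If $\|g_0\|\le\varepsilon$, return $p_0$. Otherwise set

$$\lambda_1=0,\qquad\tau_1=\frac{\|g_0\|^4}{2\|G^*g_0\|^2}.$$

Run phases with $\nu=1,2,4,\dots$. A phase starts with $\eta=\varepsilon\sqrt\nu/4$, $K=H_3$ and $J=\emptyset$. It repeats the following three-part step until $|J|=\nu$. The step counter $j=1,2,\dots$ continues across phases.

1. Compute
$$c_j=c(K),\quad\zeta_j=\lambda_j+\frac{\tau_j}{\eta}c_j,\quad p_j=P_S(v-G^*\zeta_j),\quad g_j=Gp_j,\quad b_j=\frac{\langle g_j,c_j\rangle}{\eta}.$$
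2. Let $U_j=\operatorname{span}\{g_1,\dots,g_j,Gq_1,\dots,Gq_{j-1}\}$. Let $q_j$ be the orthogonal projection of $p_j$ onto $G^*U_j$, and let $d_j\in U_j$ be the least-norm solution of $G^*d_j=q_j$. Put
$$\Delta_j=\max\{0,\ \tau_jb_j+\tfrac12\|q_j\|^2\}.$$
Set $\lambda_{j+1}=\zeta_j+d_j$ if $\Delta_j>0$, and $\lambda_{j+1}=\lambda_j$ otherwise.
3. If $b_j>1$, set $\tau_{j+1}=2\tau_j$ (a *doubling step*). Otherwise set $\tau_{j+1}=\tau_j/2$ and $m_j=1-b_j/2$, add $j$ to $J$, and intersect $K$ with $\{\xi:\langle g_j,\xi-c_j\rangle\ge0\}$ (a *cutting step*).

At the end of a phase, minimize over probability vectors $\mu$ on $J$ to obtain

$$\omega=\min_\mu\Big\{\frac2\varepsilon\Big\|\sum_{j\in J}\mu_jg_j\Big\|+\sum_{j\in J}\mu_jm_j\Big\}. \tag{3.5}$$

If $\omega\le2$, return $\sum_J\mu_jp_j$ for a minimizer $\mu$. Otherwise start the next phase.

Each step uses one projection and at most the four products $Gp_j$, $G^*g_j$, $Gq_j$ and $G^*Gq_j$. All other required values of $G^*$ follow by linearity.

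**Theorem 3.5** *Let $t=1$, $\bar w=P_\Omega v$ and $R=\|v-\bar w\|$. Algorithm 3.4 stops after at most*

$$3+459\,\Psi(R/\varepsilon)$$

*steps. Its output $\hat w=(\hat x,\hat y)$ satisfies*

$$\hat x\in C,\qquad\hat y\in Q,\qquad\|A\hat x-B\hat y\|\le\varepsilon,\qquad\|\hat w-\bar w\|\le3R.$$

*Proof* Since $\|p_0-\bar w\|\le R$, we may assume $\|g_0\|>\varepsilon$. The identity $\|g_0\|^2=\langle G^*g_0,p_0-\bar w\rangle$ shows that $\tau_1$ is well defined and that

$$\frac{\varepsilon^2}{2\|G\|^2}\le\tau_1\le\frac{R^2}{2}. \tag{3.6}$$

By Lemma 2.5, $\gamma(K)$ stays positive, so all the centers exist.

First, we bound the step sizes. Consider the dual function

$$\varphi(\lambda)=\min_{w\in S}\big\{\tfrac12\|w-v\|^2+\langle\lambda,Gw\rangle\big\}.$$

Its minimizer is $p(\lambda)=P_S(v-G^*\lambda)$, and strong convexity gives

$$\tfrac12\|w-v\|^2+\langle\lambda,Gw\rangle\ge\varphi(\lambda)+\tfrac12\|w-p(\lambda)\|^2\qquad(w\in S). \tag{3.7}$$

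Taking $w=\bar w$, we get

$$2\varphi(\lambda)+\|p(\lambda)-\bar w\|^2\le R^2. \tag{3.8}$$

For every $d\in H_3$ we also have

$$-\tfrac12\|G^*d\|^2\le\varphi(\lambda+d)-\varphi(\lambda)-\langle Gp(\lambda),d\rangle\le0.$$

The upper bound follows by testing the minimum at $p(\lambda)$. The lower bound follows by adding $\langle d,Gw\rangle$ to (3.7) and minimizing. Since $\langle g_j,d_j\rangle=\langle p_j,q_j\rangle=\|q_j\|^2$, these bounds at $\lambda=\zeta_j$ give

$$\varphi(\zeta_j)\ge\varphi(\lambda_j)+\tau_jb_j,\qquad\varphi(\zeta_j+d_j)\ge\varphi(\zeta_j)+\tfrac12\|q_j\|^2. \tag{3.9}$$

Thus $\varphi(\lambda_{j+1})\ge\varphi(\lambda_j)+\Delta_j$. As $\varphi(0)\ge0$, we obtain $\varphi(\lambda_j)\ge0$ and, by (3.8), $\sum_j\Delta_j\le R^2/2$.

A doubling step increases $\tau$ by $\tau_j\le\Delta_j$, and a cutting step decreases it by $\tau_j/2$. Together with (3.6), this gives

$$\tau_j\le R^2,\qquad\sum_{\rm cutting}\tau_j\le R^2+2\sum_{\rm doubling}\Delta_j. \tag{3.10}$$

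At a cutting step, $m_j\ge1/2$ and $\|q_j\|^2\le2\Delta_j+4\tau_j(m_j-1)$. Using $4(m_j-1)\le m_j^2$ and (3.10), we find

$$\sum_{\rm cutting}\frac{\|q_j\|^2}{m_j^2}\le\sum_{\rm cutting}(8\Delta_j+\tau_j)\le5R^2. \tag{3.11}$$

Next, consider a phase that ends with $\omega>2$. We estimate the Gaussian measure of its final set $K$ from both sides.

No $g_j$ with $j\in J$ is zero, since that would give $m_j=1$ and $\omega\le1$. By Lemma 2.5,

$$\gamma(K)\le(1-e^{-1})^\nu\le e^{-0.45\nu}. \tag{3.12}$$

For any $g$, we have $2\|g\|/\varepsilon=\max\{\langle g,\xi\rangle/\eta:\|\xi\|\le\sqrt\nu/2\}$. Apply the minimax theorem to (3.5) in the span of the $g_j$. It provides $\xi^*$ with $\|\xi^*\|^2\le\nu/4$ and

$$\langle g_j,\xi^*\rangle/\eta>2-m_j=b_j+m_j\qquad(j\in J).$$

Put $h_j=g_j/(\eta m_j)$ for $j\in J$. Then $K$ contains the set $\xi^*+Z$ of Lemma 2.6. That lemma and (3.12) yield

$$0.45\nu\le\frac\nu8+\frac32\ln\det\big(I+2\Gamma(h)\big). \tag{3.13}$$

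Now we estimate this determinant. For $j\in J$, put

$$\tilde q_j=\frac{q_j}{\eta m_j},\qquad f_j=G\tilde q_j,\qquad e_j=f_j-h_j.$$

Since $q_j-p_j\perp G^*U_j$, we have $e_j\perp U_j$. The space $U_j$ contains $h_j$, and also $f_i$ and $e_i$ for all earlier $i\in J$. Hence the $e_j$ are mutually orthogonal, and $f_j$ has distance at least $\|e_j\|$ from the span of the earlier $f_i$.

The matrix $I+4\Gamma(f)$ is the Gram matrix of the vectors $(\mathbf 1_j,2f_j)\in\mathbb R^J\times H_3$, where the $\mathbf 1_j$ are the coordinate vectors. Gram–Schmidt orthogonalization therefore gives

$$\det(I+4\Gamma(f))\ge\prod_{j\in J}(1+4\|e_j\|^2)=\det(I+4\Gamma(e)).$$

For positive semidefinite matrices $X,Y$,

$$\det(I+X+Y)=\det(I+X)\det\big(I+Y^{1/2}(I+X)^{-1}Y^{1/2}\big)\le\det(I+X)\det(I+Y).$$

Since $\Gamma(h)\preceq2\Gamma(f)+2\Gamma(e)$, it follows that

$$\det(I+2\Gamma(h))\le\det(I+4\Gamma(f))^2.$$

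Insert this in (3.13), apply Lemma 2.4 to the family $(2\tilde q_j)$, and use (3.11). For every $\theta>0$,

$$\nu\le10\ln\det(I+4\Gamma(f))\le20N(\theta)+\frac{200\,\theta^2R^2}{\eta^2}=20N(\theta)+\frac{3200\,\theta^2R^2}{\varepsilon^2\nu}.$$

Hence $\nu\le20N(\theta)+57\theta R/\varepsilon$. Writing $\Psi=\Psi(R/\varepsilon)$, we conclude that every unsuccessful phase has $\nu\le57\Psi$.

We can now count the steps. Before step $j$, the number of doubling steps minus the number of cutting steps equals $\log_2(\tau_j/\tau_1)$. By (3.6) and (3.10), this is at most

$$1+2\log_2(\|G\|R/\varepsilon)\le1+3\Psi.$$

Here we used $\ln(\|G\|R/\varepsilon)=\ln(\sigma_1/\theta)+\ln(\theta R/\varepsilon)\le N(\theta)+\theta R/\varepsilon$. Thus every phase ends, and the last one has $\nu\le\max\{1,114\Psi\}$. There are $2\nu-1\le1+228\Psi$ cutting steps in all. The total number of steps is at most $2(1+228\Psi)+1+3\Psi=3+459\Psi$.

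Finally, $\hat w\in S$ by convexity. From $\omega\le2$ we get $\|G\hat w\|\le\varepsilon$ and $\sum_J\mu_jm_j\le2$. By (3.8)–(3.10),

$$\|p_j-\bar w\|^2\le R^2-2\tau_jb_j\le R^2(1+4m_j)\qquad(j\in J).$$

Averaging gives $\|\hat w-\bar w\|^2\le9R^2$. $\square$

The two algorithms together give a strongly convergent sequence in $C\times Q$.

**Corollary 3.6** *Let $t=1$. Run Algorithm 3.1 with $a_k=\eta_k=1$, and let $v_m$ be the latest $w^k$ available after $m$ inner steps. Let $\hat w^m$ be the output of Algorithm 3.4 with inputs $v_m$ and $2^{-m}$. Then $\hat w^m\in C\times Q$, $\|G\hat w^m\|\le2^{-m}$, and $\hat w^m\to P_\Omega w^0$ strongly.*

*If $\sigma_j=O(j^{-s})$ with $s>0$, the latest output available after a total of $k$ projections and products satisfies $\|G\hat w\|=O(k^{-1-s})$. The procedure does not use $s$.*

*Proof* Theorem 3.2 gives $v_m\to w^*$ and $\operatorname{dist}(v_m,\Omega)\le\|w^0-w^*\|$. Theorem 3.5 gives $\|\hat w^m-v_m\|\le4\operatorname{dist}(v_m,\Omega)\to0$. Under the decay assumption, (2.1) shows that the first $m$ outputs together need $O(2^{m/(1+s)})$ projections and products. $\square$

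## 4 Worst-case examples

In place of numerical tests, we compare our bounds with the best possible ones. The examples adapt the classical resisting-oracle construction [13].

Fix $R>0$ and a sequence $\bar\sigma_1\ge\bar\sigma_2\ge\dots\ge0$, and let $\bar\Phi$ be the corresponding function in Definition 2.1. Let $\mathcal P$ be the class of consistent problems (1.2), with starting points $w^0$, such that $\sigma_j\le\bar\sigma_j$ for all $j$ and $\operatorname{dist}(w^0,\Omega)\le R$. We consider deterministic methods that access the operator and the sets only through products and rounds.

**Proposition 4.1**

(i) *Let $\delta\ge0$ and $\varepsilon>0$. Suppose that, on every problem in $\mathcal P$, a method uses at most $k$ products and returns $w$ with $D(w)\le\delta$ and $\|Gw\|\le\varepsilon$. Then*

$$\varepsilon\ge\frac{\bar\sigma_{k+1}R}{4(k+1)},\qquad\text{and hence}\qquad\bar\Phi(R/\varepsilon)\le6k+4.$$

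(ii) *Suppose that $\max_i\alpha_i\le2/3$. A method that uses at most $k$ rounds returns, on some problem in $\mathcal P$, a point with $D(w)\ge R/(\sqrt6(k+1))$.*

*Proof* Take $H_1=H_3=\ell^2$, $H_2=\mathbb R$, $m=k+1$ and $h=R/\sqrt m$. We use orthonormal systems $e_1,\dots,e_m$ in $H_1$ and $f_1,\dots,f_m$ in $H_3$, and write $x_i=\langle x,e_i\rangle$.

The systems are chosen as the method runs. After its $l$th counted query, choose $e_l$ and $f_l$ orthogonal to their predecessors and to the components, in their respective spaces, of the first $l$ counted queries. Treat the output as query number $m$, so that it has $x_m=0$. In both examples below, the answer to query $l$ depends only on vectors with index at most $l$, and uncounted queries reveal nothing about the systems. The construction is therefore consistent.

(i) We may assume $\bar\sigma_m>0$. Choose $\kappa\in(0,1]$ with $\kappa\delta\le h/2$, and put $x_0=\kappa y$. Define

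$$G(x,y)=\frac{\bar\sigma_m}{2}\sum_{i=1}^m(x_i-x_{i-1})f_i,$$

and take every $C_i=H_1$, every $Q_i=\{h/\kappa\}$, and $w^0=(0,h/\kappa)$. Then $\operatorname{rank}G=m$, $\|G\|\le\bar\sigma_m$ and $\operatorname{dist}(w^0,\Omega)=R$, so the problem belongs to $\mathcal P$.

The condition $D(w)\le\delta$ forces $x_0\ge h/2$. Since $x_m=0$, the Cauchy–Schwarz inequality gives

$$\|Gw\|\ge\frac{\bar\sigma_mh}{4\sqrt m}=\frac{\bar\sigma_mR}{4m}.$$

Taking $n=k$ in the definition of $\bar\Phi$ gives the second assertion.

(ii) Take $G=0$, every $Q_i=\mathbb R$, and $w^0=0$. Now let $x_0=h$ be a constant. Define $C'$ by the equations $x_i=x_{i-1}$ for odd $i\in\{1,\dots,m\}$, and $C''$ by those for even $i$. The projections onto these sets average disjoint pairs of coordinates, except that $P_{C'}$ sets $x_1=h$.

The weights can be split into two groups, each of total weight at least $1/3$. Assign $C'$ to one group and $C''$ to the other. Then $\operatorname{dist}(w^0,\Omega)=R$, and the output satisfies

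$$D(w)^2\ge\frac16\sum_{i=1}^m(x_i-x_{i-1})^2\ge\frac{R^2}{6m^2}.\qquad\square$$

Suppose that $\max_i\alpha_i\le2/3$ and that a method attains both accuracies of Corollary 3.3(i) on $\mathcal P$ with $k$ rounds and products in all. Proposition 4.1 gives

$$m+\bar\Phi(R/\varepsilon)\le10(k+1).$$

For such weights, the total count in that corollary is therefore optimal up to absolute constants, for every sequence $(\bar\sigma_j)$.

For $t=1$ and $\bar\sigma_j=Lj^{-s}$, part (i) gives

$$k+1\ge\big(LR/(4\varepsilon)\big)^{1/(1+s)}.$$

By (2.1), Theorem 3.5 is optimal on this class up to constants depending only on $s$.

## 5 Conclusions

For the consistent MSSEP, retaining the cuts behind the split self-adaptive step size gives strong convergence, explicit residual bounds, and a number of products that adapts to the whole spectrum of $G$. For the SEP, a dual method extends this adaptation to the number of projections while keeping the output in $C\times Q$. It attains the optimal deterministic order $k^{-1-s}$ when $\sigma_j=O(j^{-s})$.

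These bounds count projections and products in exact arithmetic. Memory grows with the number of steps, and the Gaussian centers in Algorithm 3.4 are expensive to compute. We have not determined whether a cheaper center suffices, or whether Theorem 3.5 is sharp when the singular values decay faster than every power.

## References

1. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **8**, 221-239 (1994)
2. Byrne, C: Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.* **18**, 441-453 (2002)
3. López, G, Martín-Márquez, V, Wang, F, Xu, HK: Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **28**, 085004 (2012)
4. Moudafi, A: Alternating CQ-algorithm for convex feasibility and split fixed-point problems. *J. Nonlinear Convex Anal.* **15**, 809-818 (2014)
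5. Tian, D, Shi, L, Chen, R: Iterative algorithm for solving the multiple-sets split equality problem with split self-adaptive step size in Hilbert spaces. *J. Inequal. Appl.* **2016**, 34 (2016)
6. Tang, Y, Zhu, C, Yu, H: Iterative methods for solving the multiple-sets split feasibility problem with splitting self-adaptive step size. *Fixed Point Theory Appl.* **2015**, 178 (2015)
7. Shi, LY, Chen, R, Wu, Y: Strong convergence of iterative algorithms for the split equality problem. *J. Inequal. Appl.* **2014**, 478 (2014)
8. Li, S, Tan, B, Zhou, Z: Self-adaptive-type CQ algorithms for split equality problems. arXiv:2011.07969 (2020)
9. Cegielski, A, Reich, S, Zalas, R: Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators. *Optimization* **69**, 605-636 (2020)
10. Beck, A, Teboulle, M: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2**, 183-202 (2009)
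11. Chen, Y, Lan, G, Ouyang, Y, Zhang, W: Fast bundle-level methods for unconstrained and ball-constrained convex optimization. *Comput. Optim. Appl.* **73**, 159-199 (2019)
12. Deng, Q, Lan, G, Lin, Z: Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. Preprint (2024)
13. Nemirovsky, AS: Information-based complexity of linear operator equations. *J. Complexity* **8**, 153-175 (1992)
14. FISTA converges only weakly. arXiv:2612.10287 (2026)
15. Axelsson, O, Lindskog, G: On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* **48**, 499-523 (1986)
16. Zhao, S, Frangella, Z, Udell, M: NysADMM: faster composite convex optimization via low-rank approximation. In: *Proceedings of ICML* (2022)
17. Bauschke, HH, Combettes, PL: *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edn. Springer, Cham (2017)
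18. Craig, EJ: The N-step iteration procedures. *J. Math. and Phys.* **34**, 64-73 (1955)
19. Zhou, L, Walker, HF: Residual smoothing techniques for iterative methods. *SIAM J. Sci. Comput.* **15**, 297-312 (1994)
20. Nemirovski, A, Onn, S, Rothblum, UG: Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* **35**, 52-78 (2010)
21. Bubeck, S, Lee, YT: Black-box optimization with a politician. In: *Proceedings of ICML* (2016)
22. Cesa-Bianchi, N, Conconi, A, Gentile, C: A second-order perceptron algorithm. *SIAM J. Comput.* **34**, 640-668 (2005)
23. Lovász, L, Vempala, S: The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* **30**, 307-358 (2007)
24. Šidák, Z: Rectangular confidence regions for the means of multivariate normal distributions. *J. Am. Stat. Assoc.* **62**, 626-633 (1967)
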